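# Entrywise Transition Matrix Estimation in High Dimensional Time Series with Sparse Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the transition matrix of a stationary Gaussian vector autoregression can be estimated when each of its $d$ series influences at most $s$ series, but may be influenced by any number of them. We assume that the transition matrix has spectral norm bounded away from one, that the covariance matrices are well conditioned, and that the sample size satisfies $C\log d\le T\le d$. For fixed $s\ge2$ and unknown diagonal noise covariance, we prove that the entries can be estimated consistently in the maximum norm if and only if $T/\sqrt{d\log d}\to\infty$. For identity noise covariance and $T\le d^{2/3}$, the minimax rate is $\min\{1,\sqrt{d\log d}/T\}$. For these two noise models we also find the minimax rate, within a factor $\sqrt{\log d}$, under any bound $M\ge1$ on the induced $\ell_1$ norm. This shows how far the entrywise bound of Han and Liu (2013) can be improved on their parameter class.

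## 1. Introduction

Vector autoregressive (VAR) models describe which of many time series drive which others. We observe $X_1,\dots,X_T\in\mathbb R^d$ from the stationary process
$$X_{t+1}=A^{\mathsf T}X_t+Z_t,\qquad X_t\sim N_d(0,\Sigma),\tag{1.1}$$
where $Z_t\sim N_d(0,\Psi)$ is independent of the past. Row $i$ of $A$ lists the series that series $i$ influences. Column $j$ is the regression vector of series $j$.

Han and Liu (2013) estimate $A$ by linear programming, over a class of matrices with sparse *rows* and $\|A\|_1\le M$. When $1-\|A\|_2$ and the eigenvalues of $\Sigma$ are of constant order, their entrywise error bound is of order
$$\|\Sigma^{-1}\|_1\,M\sqrt{\log d/T}.\tag{1.2}$$
The journal version (Han, Lu and Liu, 2015) moves the sparsity to the columns. The analyses of the lasso (Loh and Wainwright, 2012; Basu and Michailidis, 2015; Kock and Callot, 2015) and of online debiasing (Deshpande et al., 2020) also need sparse regressions. Vu et al. (2025) avoid sparsity by assuming that $A$ is symmetric. Sparse rows give neither property. With two nonzero entries per row, a regression can be fully dense and $M$ can be of order $\sqrt d$, so that (1.2) is uninformative for all $T\le d$.

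Dense problems are better understood for independent data. Root-$n$ estimation of one regression coefficient needs approximate sparsity of either the regression vector or a row of the precision matrix (Cai and Guo, 2017; Bradic et al., 2019). The explained variance of a dense regression can be estimated at rate $\sqrt d/n$ if the design covariance is known or accurately estimable in operator norm (Dicker, 2014; Verzelen and Gassiat, 2018). For an arbitrary unknown covariance, Verzelen and Gassiat show that consistency fails once $d$ is polynomially larger than $n$.

In this paper we show that sparse rows lead to a threshold between the sparse and the dense ones. Suppose that rows have at most a fixed number $s\ge2$ of nonzero entries and that $\Psi$ is diagonal. Under the conditions of Section 2, the minimax entrywise error lies between constant multiples of
$$\min\Big\{1,\frac M{\sqrt T},\frac{\sqrt{d\log d}}T\Big\}\qquad\text{and}\qquad \sqrt{\log d}\,\min\Big\{1,\frac M{\sqrt T},\frac{\sqrt{d\log d}}T\Big\}.$$
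Thus $\|\Sigma^{-1}\|_1$ can be deleted from (1.2). The factor $M$ is then necessary until it is about $\sqrt{d/T}$, and stops mattering beyond that point. With no bound on $\|A\|_1$, the sample complexity has exact order $\sqrt{d\log d}$, whereas order $\log d$ suffices for the same sparsity in the columns. To our knowledge, neither side of this threshold was known.

Section 2 gives the setting, Section 3 the estimator, and Section 4 the results. Section 5 contains the proofs, and Section 6 concludes.

## 2. Background

For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, and $\|\cdot\|_2$, $\|\cdot\|_{\mathsf F}$, $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. We write $a_j$ for column $j$ of $A$, and similarly for other matrices. For $0\le q<1$, $s\ge1$ and $1\le M\le\infty$, the class of Han and Liu (2013) is
$$\mathcal M(q,s,M)=\Big\{A:\ \max_i\sum_j|A_{ij}|^q\le s,\ \|A\|_1\le M\Big\},\qquad 0^0=0.$$

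Fix $\rho\in[1/2,1)$ and $\kappa\ge2$. Let $\mathcal P$ be the set of processes (1.1) such that $A\in\mathcal M(q,s,M)$, $\|A\|_2\le\rho$, and all eigenvalues of $\Sigma$ and $\Psi$ lie in $[1/\kappa,\kappa]$. Let $\mathcal P_{\rm diag}$ and $\mathcal P_I$ be the subsets with $\Psi$ diagonal and with $\Psi=I$.

Constants $c,C$ depend only on $\rho,\kappa$ unless stated otherwise. **Throughout, $d\ge2$ and $C_0\log d\le T\le d$ for a large constant $C_0$.** In particular $d$ is large. Put
$$\epsilon=\sqrt{\frac{\log d}T},\qquad r=\frac{\sqrt{d\log d}}T=\epsilon\sqrt{\frac dT}\ \ge\ \epsilon .$$

The following identity motivates the method.

**Proposition 2.1.** *We have $\Sigma_h:=\mathbb E X_tX_{t+h}^{\mathsf T}=\Sigma A^h$ for $h\ge0$. For any matrix $B$,*
$$\Sigma_1-B^{\mathsf T}\Sigma_2=\Psi A-(B-A)^{\mathsf T}\Sigma_2.\tag{2.1}$$

*Proof.* The first claim follows by iterating (1.1). Since $\Psi=\Sigma-A^{\mathsf T}\Sigma A$, we get $\Sigma_1-A^{\mathsf T}\Sigma_2=\Psi A$. ∎

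This is the classical use of estimated innovations as instruments. Its value here is that $\Sigma$ is not inverted and the error $B-A$ appears *transposed*. Sparse rows therefore control the $\ell_1$ norm of the bias in every column, including the dense ones.

## 3. Methods and Algorithms

Split the sample into blocks separated by gaps of length $\lceil C\log d\rceil$. A block of size $n$ consists of $n+2$ consecutive observations and gives
$$S_h=\frac1n\sum_{t=1}^nX_tX_{t+h}^{\mathsf T}\quad(h=0,1,2),\qquad S=S_0 .$$
Each step uses fresh blocks, of size $\lfloor T/10\rfloor$ except in Step 3. The noise covariance is either known or diagonal.

**Step 1 (pilot).** For each $j$, solve the linear program of Han, Lu and Liu (2015),
$$\min\|v\|_1\quad\text{subject to}\quad\|Sv-S_1e_j\|_\infty\le C\epsilon,$$
and project the solution onto the Euclidean unit ball. Call the matrix with these columns $\check A$. Let $B$ keep the $k=\lceil s\epsilon^{-q}\rceil$ entries of largest magnitude in each row of $\check A$.

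**Step 2 (noise levels and pilot errors).** Compute $v_j=n^{-1}\sum_t(X_{t+1,j}-b_j^{\mathsf T}X_t)^2$.

- If $\Psi$ is known, set $\widehat\Psi=\Psi$, $\delta_j=v_j-\Psi_{jj}$ and $\tau=\epsilon$.
- Otherwise let $\widehat\Psi$ be diagonal, with entries $v_j$ clipped to $[1/\kappa,\kappa]$. Compute $z_j=Sb_j-S_1e_j$ on this block and $z_j'$ likewise on a second one. Set $\delta_j=z_j^{\mathsf T}z_j'$ and $\tau=r$.

Put $D=\widehat\Psi^{-1}$ and $g_j=\min\{1,(\delta_j-C\tau)_+\}$. Define the norm
$$\mathsf N(x)=\max\{\|Dx\|_\infty,\|FDx\|_2\},\qquad F=\operatorname{diag}\bigg(\sqrt{\frac{g_j\log d}{\log d+\sum_lg_l}}\bigg).$$

**Step 3 (approximate inverse).** Let $\theta=1-\kappa^{-2}$, and let $K$ be the least integer with $\theta^K\le\epsilon$. For each $i$, start from $y^0=e_i$ and $\lambda_0=0$. In round $\nu=0,\dots,K-1$, compute $S^{(\nu)}$ from a block of size $n_\nu=\lceil(1-\theta)\theta^\nu T/10\rceil$, and set
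$$p^\nu=y^\nu-\Pi_\nu y^\nu,\qquad y^{\nu+1}=y^\nu-\kappa^{-1}S^{(\nu)}p^\nu,\qquad\lambda_{\nu+1}=\lambda_\nu+C\theta^{\nu/2}\epsilon .$$
Here $\Pi_\nu$ is the Euclidean projection onto $\{x:\mathsf N(x)\le\lambda_\nu\}$. Let $U$ have columns $u_i=\kappa^{-1}\sum_{\nu<K}p^\nu$.

**Step 4 (instrumental estimate).** Set $\widetilde A=D(S_1-B^{\mathsf T}S_2)$.

**Step 5 (correction).** Output $\widehat A=\widetilde A+U^{\mathsf T}(S_1-S\widetilde A)$.

The blocks fit in the sample because $K\log d=K\epsilon^2T$ is a small fraction of $T$. The computation consists of polynomially many convex programs.

We also use a simpler estimator $\widehat A^{\,0}$ that needs no information on $\Psi$. It runs Step 3 with $\mathsf N=\|\cdot\|_\infty$ and Step 5 with $\widetilde A=0$.

Step 5 is the one-step correction of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Step 3 adapts the golfing scheme of Gross (2011), which draws fresh data in each round of an iteration. We use it to control the *population* residual $I-\Sigma U$ without any sparsity of $\Sigma^{-1}$.

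## 4. Theoretical Properties

### 4.1. Main Results

**Theorem 4.1 (lower bound).** *Let $0\le q<1$, $s\ge2$ and $1\le M\le\infty$. Put*
$$\varphi=\min\Bigg\{1,\ \frac M{\sqrt T}\sqrt{\log\Big(1+\frac{d\log d}{M^2T}\Big)}\Bigg\},$$
*read as $\min\{1,r\}$ when $M=\infty$. Every estimator $\bar A$ satisfies*
$$\sup_{\mathcal P_I}\ \mathbb P\big(\|\bar A-A\|_{\max}\ge c\varphi\big)\ge\tfrac12 .$$

**Theorem 4.2 (upper bounds).** *For every process in $\mathcal P$, each of the following holds with probability at least $1-d^{-1}$.*

*(a) $\|\widehat A^{\,0}-A\|_{\max}\le CM\epsilon$.*

*(b) If $\Psi$ is diagonal or known, then $\|\widehat A-A\|_{\max}\le Cs\sqrt d\,\epsilon^{2-q}$.*

*(c) If in addition $q=0$, then $\|\widehat A-A\|_{\max}\le C(sr+\sqrt{s\tau})$. Here $\tau=\epsilon$ for known $\Psi$, and $\tau=r$ for unknown diagonal $\Psi$.*

Parts (b) and (c) are the main upper bounds, and involve neither $M$ nor $\|\Sigma^{-1}\|_1$. For fixed $s$, part (b) gives consistency once $T\gg d^{1/(2-q)}\log d$, which is sublinear in $d$ for every $q<1$. Part (a) is the time series analogue of a bound that follows, for independent data, from Javanmard and Montanari (2014).

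**Corollary 4.3.** *Let $q=0$ and fix $s\ge2$. Let $\mathcal R=\inf_{\bar A}\sup\mathbb E\|\bar A-A\|_{\max}$, with the supremum over $\mathcal P_I$ or over $\mathcal P_{\rm diag}$. Constants may depend on $s$.*

*(i) For all $M$, we have $c\le\mathcal R/\min\{1,M/\sqrt T,r\}\le C\sqrt{\log d}$.*

*(ii) If $M^2T\le d^{1-\alpha}$ for a fixed $\alpha>0$, then $\mathcal R\asymp\min\{1,M\epsilon\}$, with constants depending also on $\alpha$.*

*(iii) If $M^2T\ge d\log d$, then $\mathcal R\to0$ if and only if $T/\sqrt{d\log d}\to\infty$.*

*(iv) If $M^2T\ge d\log d$ and $T\le d^{2/3}$, then over $\mathcal P_I$ we have $\mathcal R\asymp\min\{1,\sqrt{d\log d}/T\}$.*

*Proof.* Clip the estimators to $[-1,1]$, so that the exceptional event adds at most $2/d\le2\epsilon$ to the risk. The lower bounds follow from Theorem 4.1 and $\log(1+x)\ge\min\{1,x\}\log2$. The upper bounds follow from Theorem 4.2, using $\sqrt d\,\epsilon^2=r\sqrt{\log d}$, and $\epsilon\le r^2$ when $T\le d^{2/3}$. ∎

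**Remark 4.4.** The threshold requires $s\ge2$. If $q=0$, $s=1$ and $\Psi$ is diagonal, then $\Sigma=\sum_h(A^{\mathsf T})^h\Psi A^h$ is diagonal, and $(S_1)_{ij}/S_{ii}$ attains the rate $\epsilon$. If instead the columns are $s$-sparse, then $\|A\|_1\le\sqrt s$, and part (a), whose proof does not use row sparsity, gives the rate $\sqrt s\,\epsilon$.

### 4.2. The Induced $\ell_1$ Loss

Theorem 4.1 of Han and Liu (2013) also states that the $\|\cdot\|_1$ error tends to zero on $\mathcal M(q,s,M)$ when $s$, $M$ and $\|\Sigma^{-1}\|_1$ are bounded and $\epsilon\to0$. With the class as printed, no estimator has this property. The journal version, which uses columns, is not affected.

**Proposition 4.5.** *Let $1\le M\le\sqrt d/4$. For every estimator $\bar A$, some process in $\mathcal P_I$ with $\|\Sigma^{-1}\|_1\le1$ has $\mathbb P(\|\bar A-A\|_1\ge M/4)\ge1/8$.*

*Proof.* Let $A_{id}=\pm M/(d-1)$ for $i<d$, and let all other entries vanish. Then $\|A\|_2\le1/2$, and $\Sigma\succeq I$ is diagonal and independent of the signs. Changing one sign costs Kullback–Leibler divergence at most $2TM^2/(d-1)^2\le1/2$. By Assouad's lemma, the average $\ell_1$ risk on these entries is at least $M/2$. Clipping the estimates to $[-M/(d-1),M/(d-1)]$ cannot increase this loss and bounds it by $2M$. The claim follows. ∎

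## 5. Proofs

### 5.1. Proof of Theorem 4.1

We cancel a direct edge by many weak paths from common ancestors, and repeat this for polynomially many edges. Priors that hide weak confounders go back to Ren et al. (2015) and Cai and Guo (2017). The additional requirements here are that $\Psi=I$ under all hypotheses and that the edges share one pool of confounders. The sharing produces the factor $\sqrt{\log d}$.

**Parameters.** Let $m=\lfloor d/5\rfloor$ and $n_0=\lfloor m^{1/8}\rfloor$. Put
$$u(k)=\log\Big(1+\frac{m\log m}{k^2}\Big),\qquad f(k)=k\sqrt{u(k)/T}.$$
Let $k$ be the largest integer in $[1,\sqrt{m\log m}]$ with $f(k)\le2M$. It exists because $f(1)\le2$. For a small absolute constant $c_0\le1/16$, set
$$w^2=c_0\min\{u(k)/T,\,1/k\},\qquad h=kw^2 .$$
Then $h\le c_0$ and $kw\le M/2$.

We claim that $h\ge c\varphi$. If $k=\lfloor\sqrt{m\log m}\rfloor$, then $ku(k)/T\ge cr\ge c\varphi$. Otherwise $f(k)\ge f(k+1)/2>M$, so $ku(k)/T\ge M\sqrt{u(k)/T}$. Moreover $u(k)\ge\log2$ and $f(k)\le2M$ give $k^2\le6M^2T$. Hence $u(k)\ge c\log(1+d\log d/(M^2T))$, and the claim follows.

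**The processes.** Draw $\gamma_1,\dots,\gamma_{n_0}\in\mathbb R^m$ independently. Each has a uniformly random support of size $k$, with independent uniform entries $\pm w$ on it. Draw independent uniform signs $\sigma_i$.

The process has four groups $W^0,\dots,W^3$ of $m$ series each, and $n_0$ pairs $(x_i,y_i)$. The group $W^0$ and all unused coordinates are white noise. With $a=1/4$, and an independent standard normal innovation added to each coordinate, let
$$W^1_{t+1}=aW^0_t,\qquad W^2_{t+1}=aW^0_t,\qquad W^3_{t+1}=aW^2_t,$$
$$x_{i,t+1}=\gamma_i^{\mathsf T}W^1_t,\qquad y_{i,t+1}=\sigma_i\big(\gamma_i^{\mathsf T}W^3_t-b\,x_{i,t}\big),\qquad b=\frac{a^3h}{1+(1+a^2)h}.$$
The matrix $A$ is nilpotent, so the stationary process exists, and $\Psi=I$. The edge from $x_i$ to $y_i$ has weight $-\sigma_ib$, where $b\ge h/128$.

Let $\mathcal E$ be the event that no index lies in three of the supports. Then $\mathbb P(\mathcal E^c)\le mn_0^3(k/m)^3=o(1)$. On $\mathcal E$, every row of $A$ has at most two nonzero entries, each of magnitude at most one. Also $\|A\|_1\le\max\{a,kw+b\}\le M$.

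On $\mathcal E$, the matrix $\Gamma=(\gamma_1,\dots,\gamma_{n_0})$ has $\|\Gamma\|_2^2\le\|\Gamma\|_1\|\Gamma^{\mathsf T}\|_1\le2h$. All edges join consecutive layers in the list $W^0$, $(W^1,W^2)$, $(W^3,x)$, $y$. Therefore
$$\|A\|_2\le\max\{\sqrt2\,a,\sqrt{2h+b^2}\}\le\tfrac12,\qquad I\preceq\Sigma\preceq\tfrac43I .$$
So the process belongs to $\mathcal P_I$ on $\mathcal E$.

An estimator with entrywise error below $b$ recovers every $\sigma_i$. It thus suffices to show that, under the prior, any rule recovers all the signs with probability $o(1)$.

**Reduction to independent slices.** The slices
$$(W^0_t,\ W^1_{t+1},\ W^2_{t+1},\ W^3_{t+2},\ x_{t+2},\ y_{t+3})$$
depend on disjoint sets of innovations, so they are i.i.d. given $A$. Apart from the unused coordinates, the data are a function of $n=T+3$ slices. We reveal all of these.

Within a slice, whiten the four groups to obtain a standard normal $\xi\in\mathbb R^m\otimes\mathbb R^4$. We have $\operatorname{Var}(x_i)=1+(1+a^2)h$ and $\operatorname{Cov}(x_i,\gamma_i^{\mathsf T}W^3)=a^3h$. Hence $x_i$ and $y_i$ are uncorrelated, and their variances are at least one and depend only on $h$. Standardize the pair to $z_i\sim N(0,I_2)$. Then
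$$z_i\mid\xi\ \sim\ N(H^{\mathsf T}\xi,\ I-H^{\mathsf T}H),\qquad H=\gamma_i\otimes J_{\sigma_i},$$
where $J_\pm\in\mathbb R^{4\times2}$ are fixed matrices with $\|J_\pm\|_2\le2$.

Let $\boldsymbol\xi$ collect the $n$ copies of $\xi$, and let $Q$ be the law under which $\boldsymbol\xi$ and the $n$ copies of $z_i$ are independent standard normal. Let $L_{\gamma,\sigma}$ be the likelihood ratio with respect to $Q$, and $L_\sigma=\mathbb E_\gamma L_{\gamma,\sigma}$. Define the overlap
$$\chi(\boldsymbol\xi)=\mathbb E_Q[\min(L_+,L_-)\mid\boldsymbol\xi].$$
Given $\boldsymbol\xi$, the $n_0$ testing problems are independent. The largest probability of recovering all the signs is therefore
$$\mathbb E\,(1-\chi/2)^{n_0}.\tag{5.1}$$

**The mean overlap.** Take two or three parameter values $(\gamma^{(l)},\sigma^{(l)})$, with matrices $H_l$, and let $\delta=\sum_{l<l'}|\langle\gamma^{(l)},\gamma^{(l')}\rangle|\le3h$. Let $O$ have off-diagonal blocks $H_l^{\mathsf T}H_{l'}$ and zero diagonal blocks. Then $\|O\|_2\le4\delta$.

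Write $\phi_V$ for the $N(0,V)$ density. Integrating out $\xi$ is a Gaussian convolution, and shows that for one slice the product of the likelihood ratios has $Q$-mean
$$\mathbb E\,\frac{\phi_{I+O}(z,\dots,z)}{\phi_I(z,\dots,z)},\qquad z\sim N(0,I_2).$$
The logarithm of this density ratio is at most $C\delta(1+\|z\|_2^2)$ in absolute value. For small $c_0$ we conclude that
$$e^{-Cn\delta}\le\mathbb E_Q\prod_lL_{\gamma^{(l)},\sigma^{(l)}}\le e^{Cn\delta}.\tag{5.2}$$

Let $Y$ be the size of the intersection of two independent supports. Each term of $\delta$ is at most $w^2$ times a copy of $Y$. We have $\mathbb EY=k^2/m$, and $\mathbb Ee^{\lambda Y}\le\exp\{(k^2/m)(e^\lambda-1)\}$ by comparison with the binomial law (Hoeffding, 1963). Choose $c_0$ so that $3Cnw^2\le u(k)/48$. Convexity gives
$$\frac{k^2}m\big(e^{3Cnw^2}-1\big)\le\frac{k^2}m\cdot\frac{e^{u(k)}-1}{48}=\frac{\log m}{48}.$$
Average (5.2) over independent $\gamma^{(l)}$, using Hölder's inequality for the upper bound and Jensen's for the lower bound. This yields
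$$\mathbb E_QL_\pm^3\le m^{1/48},\qquad\mathbb E_QL_+L_-\ge m^{-1/48}.$$
By the Cauchy–Schwarz inequality,
$$(\mathbb E_QL_+L_-)^2\le\mathbb E_Q\min(L_+,L_-)\cdot\mathbb E_Q(L_+^3+L_-^3).$$
Thus $\mathbb E\chi\ge m^{-1/16}/2$.

**Concentration of the overlap.** The random signs in $\gamma$ give $\mathbb E\gamma\gamma^{\mathsf T}=(h/m)I$. Hence $\mathbb EHH^{\mathsf T}\preceq I/(4m)$, while $I-H^{\mathsf T}H\succeq\frac34I$.

Replacing $\boldsymbol\xi$ by $\boldsymbol\xi'$ only shifts the conditional mean of the pair. For each $\sigma$, it therefore changes the conditional mixture law by at most
$$\Big(\mathbb E_\gamma\sum_t\|H^{\mathsf T}(\xi_t-\xi_t')\|_2^2\Big)^{1/2}\le\frac{\|\boldsymbol\xi-\boldsymbol\xi'\|_2}{2\sqrt m}$$
in total variation. Since $1-\chi$ is the total variation distance between the two mixtures, $\chi$ is $m^{-1/2}$-Lipschitz.

The Gaussian Poincaré inequality gives $\operatorname{Var}\chi\le1/m$. So $\chi\ge m^{-1/16}/4$ except with probability $16m^{-7/8}$, and (5.1) is at most
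$$16m^{-7/8}+\exp(-n_0m^{-1/16}/8)=o(1).\qquad∎$$

### 5.2. Auxiliary Lemmas

We first reduce to independent blocks. By the Markov property, the mutual information across a gap of length $\ell$ is at most that between $X_t$ and $X_{t+\ell}$. Their whitened cross-covariance has norm at most $\kappa\rho^\ell$, so this information is at most $d\kappa^2\rho^{2\ell}$. For $\ell\ge C\log d$, the blocks are within total variation $d^{-2}$ of independent stationary blocks. We treat them as independent from now on.

**Lemma 5.1.** *Consider a block of size $n$, a fixed seminorm $N$, a fixed vector $p$, and $1\le m\le n$. With probability at least $1-e^{-m}$,*
$$N\big((S_h-\Sigma_h)p\big)\le C\,\|p\|_2\,\omega_m(N)/\sqrt n,$$
*where $\omega_m(N)=(\mathbb EN(\zeta)^m)^{1/m}$ and $\zeta\sim N_d(0,I)$.*

*Proof.* Let $X'$ be an independent copy of the block, and put $\beta(X,X')=n^{-1}\sum_tX_t\,p^{\mathsf T}X'_{t+h}$. By Jensen's inequality it suffices to bound the $m$th moment of $N(\beta(X,X)-\beta(X',X'))$. Rotating $(X,X')$ by $45^\circ$ shows that this difference has the law of $\beta(X,X')+\beta(X',X)$. These two terms have the same law.

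Put $y_t=p^{\mathsf T}X'_{t+h}$, and recall that $\|\Sigma_\ell\|_2\le\kappa\rho^\ell$. Given $X'$, the vector $\beta(X,X')$ is centered Gaussian with covariance at most $Cn^{-2}\|y\|_2^2I$. Likewise $\operatorname{Cov}(y)\preceq C\|p\|_2^2I_n$. Convex functions of a centered Gaussian vector have larger means under a larger covariance. So the $L^m$ norm is at most $Cn^{-1}\sqrt{n+m}\,\|p\|_2\,\omega_m(N)$. Apply Markov's inequality. ∎

Take $m=\lceil10\log d\rceil$. For blocks of size $\lfloor T/10\rfloor$, each of the bounds
$$|u^{\mathsf T}(S_h-\Sigma_h)p|\le C\epsilon\|u\|_2\|p\|_2,\qquad\|S_hp\|_2\le C\sqrt{d/T}\,\|p\|_2\tag{5.3}$$
fails with probability at most $d^{-10}$. Below we apply Lemma 5.1 with this $m$ only $O(d^2)$ times, always conditionally on earlier blocks. We work on the event that all these applications succeed, together with (5.4) below. It has probability at least $1-d^{-2}$.

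Write $\Delta=B-A$, with columns $\Delta_j$ and rows $\Delta_{i*}$.

**Lemma 5.2.** *We have $\|B\|_2\le\sqrt k$, $\|\Delta_j\|_2\le2$, and*
$$\|\Delta\|_{\mathsf F}^2\le Ckd\epsilon^2,\qquad\sum_i\|\Delta_{i*}\|_1^2\le Ck^2d\epsilon^2 .$$

*Proof.* The columns of $B$ have norm at most one, and its rows have at most $k$ nonzero entries. This gives the first two claims.

Let $k_0=\lfloor c\epsilon^{-2}\rfloor$. Apply Lemma 5.1 with $m=\lceil c'T\rceil$ on a $1/4$-net, of size at most $(9d)^{2k_0}$, of the $2k_0$-sparse unit vectors. Choosing $c'$ and then $c$ small, we get $|v^{\mathsf T}(S-\Sigma)v|\le1/(54\kappa)$ for all such vectors, except with probability $d^{-10}$.

Lemma 12 of Loh and Wainwright (2012) states that if a quadratic form is bounded in absolute value by $\eta$ on the $2k_0$-sparse unit vectors, then it is bounded by $27\eta(\|v\|_2^2+\|v\|_1^2/k_0)$ at every $v$. Hence
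$$v^{\mathsf T}Sv\ge\|v\|_2^2/(2\kappa)-C\epsilon^2\|v\|_1^2\qquad\text{for all }v.\tag{5.4}$$

By (5.3), $a_j$ is feasible in Step 1. Let $v$ be the solution minus $a_j$, so that $v^{\mathsf T}Sv\le C\epsilon\|v\|_1$. Put $J=\{i:|A_{ij}|>\epsilon\}$ and $t_j=\sum_i\min\{\epsilon^2,\epsilon|A_{ij}|\}$. Minimality of the $\ell_1$ norm gives
$$\epsilon\|v\|_1\le2\epsilon\|v_J\|_1+2\epsilon\|(a_j)_{J^c}\|_1\le2\sqrt{t_j}\,\|v\|_2+2t_j .$$
With (5.4), this yields $\|v\|_2^2\le Ct_j$ whenever $t_j$ is below a small constant. After projection the error is at most $\min\{\|v\|_2,2\}$, so its square is at most $Ct_j$ in every case. Thus
$$\|\check A-A\|_{\mathsf F}^2\le C\sum_jt_j\le Cds\epsilon^{2-q}\le Ckd\epsilon^2 .$$

Let $A^\circ$ keep the $k$ largest entries in each row of $A$. The discarded entries have magnitude at most $\epsilon$. So each row of $A-A^\circ$ has $\ell_1$ norm at most $k\epsilon$ and squared $\ell_2$ norm at most $k\epsilon^2$.

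Since $\|B-\check A\|_{\mathsf F}\le\|A^\circ-\check A\|_{\mathsf F}$, the Frobenius bound follows. Splitting each row according to the supports of $B$ and $A^\circ$ gives $\|\Delta_{i*}\|_1\le\sqrt{2k}\,\|\Delta_{i*}\|_2+k\epsilon$, and hence the last bound. ∎

**Lemma 5.3.** *We have $g_j\le C\|\Delta_j\|_2^2$ and $\|\Delta_j\|_2^2\le C(g_j+\tau)$. For unknown diagonal $\Psi$, also $|\widehat\Psi_{jj}-\Psi_{jj}|\le C(\|\Delta_j\|_2+\epsilon)$.*

*Proof.* Expanding the square and using (5.3) shows that $v_j$ is within $C\epsilon$ of $\Psi_{jj}+\Delta_j^{\mathsf T}\Sigma\Delta_j$. This proves the claims for known $\Psi$, and the bound on $\widehat\Psi$.

In the diagonal case, $z_j$ and $z_j'$ have conditional mean $\Sigma\Delta_j$, and $\|z_j\|_2\le C\sqrt{d/T}$. By (5.3),
$$\big|\delta_j-\|\Sigma\Delta_j\|_2^2\big|\le|z_j^{\mathsf T}(z_j'-\Sigma\Delta_j)|+|(z_j-\Sigma\Delta_j)^{\mathsf T}\Sigma\Delta_j|\le Cr .$$
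The bounds on $g_j$ follow, since the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and $\|\Delta_j\|_2\le2$. ∎

**Lemma 5.4.** *For either choice of $\mathsf N$, Step 3 gives $\|u_i\|_2\le\kappa$ and $\mathsf N(e_i-\Sigma u_i)\le C\epsilon$.*

*Proof.* We have $\|D\|_2\le\kappa$, $\|F\|_2\le1$ and $\|F\|_{\mathsf F}^2\le\log d$. Hence $\mathsf N(x)\le\kappa\|x\|_2$ and $\omega_m(\mathsf N)\le C\sqrt{\log d}$ for $m=\lceil10\log d\rceil$. Also $n_\nu\ge c\epsilon T\ge m$.

We show by induction that $\|p^\nu\|_2\le\theta^\nu$ for $\nu\le K$, where $p^K=y^K-\Pi_Ky^K$. This holds for $\nu=0$. Put $\eta^\nu=\kappa^{-1}(S^{(\nu)}-\Sigma)p^\nu$. Lemma 5.1 gives
$$\mathsf N(\eta^\nu)\le C\theta^\nu\sqrt{\log d/n_\nu}\le\lambda_{\nu+1}-\lambda_\nu .$$
Now
$$y^{\nu+1}=(\Pi_\nu y^\nu-\eta^\nu)+(I-\kappa^{-1}\Sigma)p^\nu .$$
The first term has $\mathsf N$-norm at most $\lambda_{\nu+1}$, and the second has Euclidean norm at most $\theta^{\nu+1}$. Thus $\|p^{\nu+1}\|_2\le\theta^{\nu+1}$.

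Summing gives $\|u_i\|_2\le\kappa$. Finally $e_i-\Sigma u_i=y^K+\sum_\nu\eta^\nu$, whose $\mathsf N$-norm is at most $2\lambda_K+\kappa\theta^K\le C\epsilon$. ∎

### 5.3. Proof of Theorem 4.2

Fix $i,j$, and put $w=e_i-\Sigma u_i$, so that $\|w\|_2\le C$. Since $\Sigma_1=\Sigma A$, Step 5 gives
$$\widehat A_{ij}-A_{ij}=w^{\mathsf T}(\widetilde a_j-a_j)+u_i^{\mathsf T}\big[(S_1-\Sigma_1)e_j-(S-\Sigma)\widetilde a_j\big].\tag{5.5}$$

**Part (a).** Here $\widetilde a_j=0$. The first term is at most $\|w\|_\infty\|a_j\|_1\le CM\epsilon$, and the second is at most $C\epsilon$ by (5.3).

**Parts (b) and (c).** By (5.3) and $\|B\|_2\le\sqrt k$, we have $\|\widetilde a_j\|_2\le C\sqrt{kd/T}$. The block of Step 5 is independent of $\widetilde a_j$ and $u_i$. So the second term of (5.5) is at most $C\epsilon\sqrt{kd/T}=C\sqrt k\,r$.

Put $x=Dw$. With $S_1,S_2$ now taken from Step 4, Proposition 2.1 gives
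$$w^{\mathsf T}(\widetilde a_j-a_j)=x^{\mathsf T}(S_1-\Sigma_1)e_j-(Bx)^{\mathsf T}(S_2-\Sigma_2)e_j+x^{\mathsf T}(\Psi-\widehat\Psi)a_j-(\Delta x)^{\mathsf T}\Sigma_2e_j .$$
The vector $x$ is determined by Steps 1 to 3, so the first two terms are at most $C\sqrt k\,\epsilon$.

Define $V^2=\sum_lx_l^2\|\Delta_l\|_2^2$. The third term vanishes for known $\Psi$. Otherwise it is at most $C(V+\epsilon)$, by Lemma 5.3 and the Cauchy–Schwarz inequality. Altogether,
$$|\widehat A_{ij}-A_{ij}|\le C\big(\sqrt k\,r+V+\|\Delta x\|_2\big).\tag{5.6}$$

For (b), Lemma 5.4 gives $\|x\|_\infty\le C\epsilon$. By Lemma 5.2,
$$V\le\|x\|_\infty\|\Delta\|_{\mathsf F}\le C\sqrt{kd}\,\epsilon^2,\qquad\|\Delta x\|_2\le\|x\|_\infty\Big(\sum_l\|\Delta_{l*}\|_1^2\Big)^{1/2}\le Ck\sqrt d\,\epsilon^2 .$$
Since $r\le\sqrt d\,\epsilon^2$ and $k\le2s\epsilon^{-q}$, (5.6) proves (b).

For (c), we have $k\le2s$, and each row of $\Delta$ has at most $2k$ nonzero entries. Hence $\|\Delta x\|_2^2\le2kV^2$. The bound $\|Fx\|_2\le C\epsilon$ of Lemma 5.4, together with Lemmas 5.2 and 5.3, gives
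$$\sum_lg_lx_l^2\le C\,\frac{\log d+\sum_lg_l}T\le C\,\frac{sd\epsilon^2}T=Csr^2 .$$
By Lemma 5.3 again, $V^2\le C(\sum_lg_lx_l^2+\tau\|x\|_2^2)\le C(sr^2+\tau)$. Substituting in (5.6) proves (c). ∎

## 6. Conclusion

We have studied the row-sparse class of Han and Liu (2013), for well conditioned Gaussian processes with $\|A\|_2$ bounded away from one and $C_0\log d\le T\le d$. (i) On the method, instrumenting with estimated innovations lets sparsity of the rows control the bias in dense regressions. (ii) On the rates, for fixed $s\ge2$, $q=0$, diagonal noise and no $\ell_1$ bound, entrywise consistency is possible exactly when $T\gg\sqrt{d\log d}$. (iii) On the earlier bounds, the entrywise bound can be improved as in Corollary 4.3, while consistency in the induced $\ell_1$ norm fails on this class.

A gap of at most $\sqrt{\log d}$ remains in the rate outside cases (ii) and (iv) of Corollary 4.3. For large $M$, we have not determined the optimal dependence on growing $s$, the optimal rate for $q>0$, or the rate for unknown non-diagonal $\Psi$.
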